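# Gain Scaling and a Parity Law for Backstepping Reach-avoid Controllers with Mixed Relative Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping turns a reach-avoid controller for a single integrator into one for a multi-input multi-output system, with a guarantee on a subset of the safe set that depends on a family of gains. In this paper, we ask which gains make this subset fill the safe set, and whether the outputs then still follow the single-integrator design. We consider globally feedback linearizable systems with a bounded smooth output constraint, an interior target, and a fixed, strictly feasible single-integrator design. An explicit change of parameters converts the gains into time constants. Under an ordering condition, which is void when the relative degrees differ by at most one, the safe set is exhausted if and only if these time constants tend to zero. Equal large gains fail as soon as one relative degree exceeds two. As the time constants vanish, the closed loop obeys a parity law. Outputs of odd relative degree follow the single-integrator controller. Outputs of even relative degree instead accelerate along the gradient of the constraint function, at speeds that diverge. Finally, we give a gain schedule whose peak linearized input has the least possible order in every channel.

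## I. Introduction

A controller for a safety-critical system must bring the system to its goal without leaving the safe set. Such guarantees are usually certified by a scalar function and hold only for initial states in its superlevel set. A designer therefore needs to know how large this set can be made, and how the closed loop changes when it is enlarged.

Control barrier functions (CBFs) [1] and their high-order variants [2] are the standard certificates of safety. CBF backstepping [3] builds a certificate for a cascade from a controller for its top layer, and feedback linearization extends the construction to output constraints [4]. Exponential control guidance-barrier functions (ECGBFs) [5] certify safety and reachability through one inequality. Ding, Yuan and Deka [6] combined these ideas for multi-input multi-output (MIMO) systems with mixed relative degrees. From a single-integrator controller $k_1$ and gains $\mu_l^i$, they obtain a feedback law and a certified set $\mathcal C_\Psi$ inside the safe set $\mathcal C$. Input constraints were incorporated in [7], with the gains held fixed.

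The role of the gains is less well understood. It is stated in [6], without proof, that suitable gains make $\mathcal C_\Psi$ approximate $\mathcal C$, and simulations with relative degree $\{2,2\}$ show the set growing with the gains. Rectified and activated certificates [8], [9] reduce conservatism by changing the certificate itself. For cascades of first-order barrier inequalities, the gains can be selected from the initial state [10], [11], and their best ordering is known [12]. These results do not cover the quadratic certificate of [6], in which each gain also enters all later virtual controllers.

In this paper, we study this certificate and its controller in the limit where $\mathcal C_\Psi$ fills $\mathcal C$. Under Assumption 1 below, our contributions are as follows.

- We identify time constants that govern the certified set. Certifying all states with safety margin $\delta$ and bounded derivatives is equivalent, up to constant factors, to all time constants being at most $\delta$. Sufficiency uses an ordering condition on the gains. Necessity uses either that condition or a nondegeneracy condition on the boundary. Both are void when the relative degrees differ by at most one.
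- We prove a parity law for arbitrary mixed relative degrees. With small time constants, outputs of odd degree follow $k_1$. Outputs of even degree follow, on a fast time scale, a Newton equation in which $k_1$ does not appear.
- We show that the gains $\mu_l^i=\varepsilon^{1-2l}$, with $\varepsilon$ proportional to $\delta$, keep the $i$th linearized input of order $\delta^{1-\gamma_i}$ until arrival, where $\gamma_i$ is the relative degree. No controller has a smaller worst-case order. Adding one integrator to each even channel retains this order, bounds the output speed and makes all outputs follow $k_1$.

The proofs use a ladder form of the closed loop. The tridiagonal structure of backstepping errors is well known [13], as are the links between tridiagonal forms, the Routh continued fraction and LC ladder networks [14], [15]. To our knowledge, the gain criterion and the parity law are new.

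*Notations:* We write $\partial_i=\partial/\partial y_i$, and $\mathbf 1_i$ for the $i$th unit vector. The $q$-jet of $y$ is $(y,\dot y,\dots,y^{(q)})$, and $D$ is the total time derivative. Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend on the data in Assumption 1 and, where these occur, on $R$, $\Lambda$, $\Theta$ and the order of differentiation. They never depend on the gains or on $\delta$, and they depend on the initial state only where stated.

## II. Preliminaries and Background

Consider a smooth system
$$\dot x=f(x)+\sum_{j=1}^m g_j(x)u_j,\qquad y=h(x)\in\mathbb R^m, \tag{1}$$
with $n>m$ states and vector relative degree $\{\gamma_1,\dots,\gamma_m\}$. Put $\eta_l^i=\mathcal L_f^{l-1}h_i=y_i^{(l-1)}$ for $1\le l\le\gamma_i$. A smooth function $\psi:\mathbb R^m\to\mathbb R$ defines the safe outputs $\Omega=\{\psi>0\}$ and the safe set $\mathcal C=\{x: y\in\Omega\}$. The output must enter a target $\mathcal Y^r$ while remaining in $\Omega$. We measure coverage of $\mathcal C$ by the sets
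$$K_{\delta,R}=\{x\in\mathcal C:\ \psi(y)\ge\delta,\ |\eta_l^i|\le R\text{ for all } i \text{ and } l\ge2\}.$$

**Problem 1.** (Gain Selection) Say that a sequence of gains *exhausts* $\mathcal C$ if every compact subset of $\mathcal C$ eventually lies in the certified set $\mathcal C_\Psi$ of Section II-B. Which sequences exhaust $\mathcal C$, and what motion and control effort do they produce?

**Assumption 1.** The following hold throughout.

- The map $x\mapsto\eta$ is a diffeomorphism onto $\mathbb R^n$, and the decoupling matrix $A(x)=[\mathcal L_{g_j}\mathcal L_f^{\gamma_i-1}h_i]$ is everywhere invertible.
- The set $\Omega$ is bounded, and $\nabla\psi\ne0$ on $\partial\Omega$.
- The target $\mathcal Y^r$ is open and nonempty, and its closure lies in $\Omega$.
- A smooth single-integrator controller $\kappa=k_1:\mathbb R^m\to\mathbb R^m$ and a number $\lambda>0$ are fixed, with
$$\nabla\psi\cdot\kappa>\lambda\psi\quad\text{on }\overline\Omega\setminus\mathcal Y^r. \tag{2}$$

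Inequality (2) is the strict form of the ECGBF condition for the single integrator. If $\kappa$ satisfies the non-strict form, then $\nabla\psi\neq0$ on $\overline\Omega\setminus\mathcal Y^r$, so adding any positive multiple of $\nabla\psi$ to $\kappa$ gives (2).

### A. Feedback Linearization

With $v_i=\mathcal L_f^{\gamma_i}h_i+(Au)_i$, system (1) becomes $y_i^{(\gamma_i)}=v_i$ [16]. We identify $x$ with $\eta$ and call $v$ the linearized input. The sets $K_{\delta,R}$ with $\delta>0$ are compact, and every compact subset of $\mathcal C$ lies in one of them.

### B. Reach-avoid Backstepping

Choose gains $\mu_l^i>0$ for $1\le l<\gamma_i$. Put $\mu_0^i=1$ and $S=D-\lambda/2$. The construction of [6] can be written as
$$e_0^i=-\partial_i\psi(y),\qquad e_1^i=\dot y_i-\kappa_i(y),\qquad e_{l+1}^i=Se_l^i+\frac{\mu_l^i}{\mu_{l-1}^i}e_{l-1}^i . \tag{3}$$
For $l\ge1$ we have $e_l^i=y_i^{(l)}-k_l^i$, where the virtual controller $k_l^i$ is a function of the $(l-1)$-jet. The feedback imposes $e^i_{\gamma_i}=0$, and the certificate is
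$$\Psi=\psi(y)-W,\qquad W=\sum_{i=1}^m\sum_{l=1}^{\gamma_i-1}\frac{(e_l^i)^2}{2\mu_l^i},\qquad \mathcal C_\Psi=\{\Psi>0\}. \tag{4}$$

The formulas printed in [6] differentiate $k_l^i$ only with respect to the variables of channel $i$. When $\psi$ or $\kappa$ couples the outputs, the total derivative is needed, as in [3], and this is the version we use.

It is well defined for mixed degrees. Each equation
$$D^qe^j_{\gamma_j}=0,\qquad q\ge0, \tag{5}$$
expresses $y_j^{(\gamma_j+q)}$ through derivatives of strictly lower order. Solving these equations in increasing order assigns to each state a unique *closed-loop jet*. This makes $e_l^i$, $\Psi$ and $v$ smooth functions of the state, and $D$ becomes differentiation along the closed loop.

## III. Reach-avoid Backstepping at High Gain

In this section, we first rewrite the closed loop in new parameters. We then treat the certified set, the motion and the control effort in turn.

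Define the *time constants* $\varepsilon_l^i>0$ recursively by
$$\mu_l^i=\frac1{(\varepsilon_1^i\cdots\varepsilon_{l-1}^i)^2\,\varepsilon_l^i},\qquad 1\le l<\gamma_i, \tag{6}$$
and put $\bar\varepsilon=\max_{i,l}\varepsilon_l^i$. This is a bijective change of parameters. With the channel index omitted,
$$\varepsilon_1=\frac1{\mu_1},\qquad \varepsilon_2=\frac{(\mu_1)^2}{\mu_2},\qquad \varepsilon_3=\frac{(\mu_2)^2}{(\mu_1)^2\mu_3}.$$
Let $z_l^i=\varepsilon_1^i\cdots\varepsilon_{l-1}^i\,e_l^i$, where the product is $1$ for $l=0,1$.

**Proposition 1.** For $1\le l<\gamma_i$,
$$\varepsilon_l^i\,Sz_l^i=z_{l+1}^i-z_{l-1}^i, \tag{7}$$
and in closed loop
$$z_0^i=-\partial_i\psi,\qquad z_1^i=\dot y_i-\kappa_i,\qquad z^i_{\gamma_i}=0,\qquad W=\tfrac12\sum_{i}\sum_{l=1}^{\gamma_i-1}\varepsilon_l^i(z_l^i)^2. \tag{8}$$
For every $x_0\in\mathcal C_\Psi$, the arrival time $T=\inf\{t\geq0:y(t)\in\mathcal Y^r\}$ satisfies $T\le C$. On $[0,T]$ the state stays in $\mathcal C_\Psi$, and $W\le\max_{\overline\Omega}\psi$.

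*Proof.* Omit $i$ and put $\pi_l=(\varepsilon_1\cdots\varepsilon_{l-1})^{-1}$. Then $e_l=\pi_lz_l$, $\mu_l=\pi_l\pi_{l+1}$ and $\varepsilon_l=\pi_l/\pi_{l+1}$. Substitution into (3) and (4) gives (7) and (8).

The rest is the argument of [6, Theorem 2]. Multiplying (7) by $z_l^i$ and summing gives $\dot W=\lambda W+\nabla\psi\cdot(\dot y-\kappa)$. Let $\beta>0$ be the minimum of $\nabla\psi\cdot\kappa-\lambda\psi$ on $\overline\Omega\setminus\mathcal Y^r$. While $y$ lies in this set,
$$\dot\Psi=\nabla\psi\cdot\kappa-\lambda W\ge\lambda\Psi+\beta .$$
The change of variables $\eta\mapsto(y,z)$ is triangular and invertible, so $\mathcal C_\Psi$ is bounded. Hence the solution exists and remains in $\mathcal C_\Psi$ until arrival, and $T\le\max_{\overline\Omega}\psi/\beta$. ∎

For $\lambda=0$, (7) would describe an LC ladder with element values $\varepsilon_l^i$. As an identity between functions of jets, (7) shows that $z_l^i$ is a polynomial in $\varepsilon_1^i,\dots,\varepsilon_{l-1}^i$. When these parameters are zero, it reduces to $z^i_{l\bmod2}$.

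### A. Size of the Certified Set

Two conditions are needed only when some relative degrees differ by two or more.

**Definition 1.** Fix $\Lambda\ge1$. The gains are *ordered* if $\varepsilon_l^i\le\Lambda\varepsilon_k^j$ for all $l,k$ whenever $\gamma_i\ge\gamma_j+2$.

**Definition 2.** Let $E_i=\{j:\gamma_j\text{ is even and }\gamma_j\le\gamma_i-2\}$. The constraint is *nondegenerate* if, for each $i$ with $E_i\ne\emptyset$, the matrix $[\partial_j\partial_k\psi]_{j,k\in E_i}$ is invertible at some maximizer of $y_i$ over $\overline\Omega$.

Nondegeneracy holds, for example, if $\partial\Omega$ has nonzero Gauss curvature at these maximizers. It does not require $\Omega$ to be convex.

**Theorem 1.** (Gain Criterion) Under Assumption 1, the following hold.

(a) For each $R>0$ there is $c>0$ such that ordered gains with $\bar\varepsilon\le c\delta$ and $\delta\le1$ satisfy $K_{\delta,R}\subseteq\mathcal C_\Psi$.

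(b) There are $R_0,\delta_0,C>0$ with the following property. Suppose that the gains are ordered or the constraint is nondegenerate. If $K_{\delta,R_0}\subseteq\mathcal C_\Psi$ for some $0<\delta\le\delta_0$, then
$$\bar\varepsilon\le C\delta,\qquad\text{and hence}\qquad \mu_l^i\ge(C\delta)^{1-2l}.$$

In particular, a sequence of ordered gains exhausts $\mathcal C$ if and only if $\bar\varepsilon\to0$. For a nondegenerate constraint, every exhausting sequence has $\bar\varepsilon\to0$.

The proof uses the following estimate.

**Lemma 1.** Let the gains be ordered, let $2\le l<\gamma_i$, and suppose that $\varepsilon_k^j\le1$ for all $j$ and all $k<l$. Put $\tau=\max_{k<l}\varepsilon_k^i$. Then
$$z_l^i=z^i_{l\bmod2}+O(\tau)\quad\text{on }K_{0,R}.$$

*Proof.* The functions $z_0^j$ and $z_1^j$ are $O(1)$ on $K_{0,R}$. By induction on $l$, we may assume that $z_k^j=O(1)$ for all $k<l$. We prove by induction on $q=1,\dots,l-1$ that
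$$(\tau D)^qy=O(\tau),\qquad (\tau D)^qz_k^j=O(1)\quad\text{for }\gamma_j<l,\ 0\le k\le\gamma_j. \tag{9}$$
By the chain rule, the first bound through order $q$ gives $(\tau D)^qF(y)=O(\tau)$ for each fixed smooth $F$.

If $\gamma_j\ge l$, then $D^qy_j$ is a state coordinate, so $(\tau D)^qy_j=O(\tau)$. If $\gamma_j<l$, then $\gamma_j\le\gamma_i-2$, so $\tau/\varepsilon_k^j\le\Lambda$. Apply $(\tau D)^{q-1}$ to
$$\tau Dy_j=\tau(\kappa_j+z_1^j),\qquad \tau Dz_k^j=\frac{\lambda\tau}2z_k^j+\frac{\tau}{\varepsilon_k^j}\,(z_{k+1}^j-z_{k-1}^j).$$
This proves (9) for $y_j$ and for $1\le k<\gamma_j$. The case $k=0$ follows from the chain rule, and $z^j_{\gamma_j}=0$.

For $1\le q\le l-1$, it follows that $(\tau D)^qz_0^i=O(\tau)$ and
$$(\tau D)^qz_1^i=\tau^q\eta^i_{q+2}-(\tau D)^q\kappa_i=O(\tau).$$
By (7), $z_l^i-z^i_{l\bmod2}$ is a sum of terms $\varepsilon^i_{k_1}\cdots\varepsilon^i_{k_q}S^qz_a^i$ with $a\in\{0,1\}$, $1\le q\le l-1$ and all indices $k_s<l$. Each term is $O(\tau)$. ∎

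*Proof of Theorem 1.* (a) If $\bar\varepsilon\le1$, Lemma 1 gives
$$z=O(1),\qquad W=O(\bar\varepsilon)\quad\text{on }K_{0,R}. \tag{10}$$
Hence $\Psi\ge\delta-C\bar\varepsilon>0$ on $K_{\delta,R}$ when $c$ is small.

(b) We use induction on $l$, enlarging $R_0$ and $C$ and reducing $\delta_0$ finitely many times. Suppose that $\varepsilon_k^j\le C\delta$ for all $j$ and all $k<l$. Fix $i$ with $\gamma_i>l$. It suffices to find a state with
$$\psi(y)=\delta,\qquad \eta=O(1),\qquad |z_l^i|\ge c, \tag{11}$$
because $\Psi>0$ at this state gives $\varepsilon_l^ic^2<2\delta$.

Let $\bar y$ maximize $y_i$ over $\overline\Omega$. Then $\psi(\bar y)=0$, and $\nabla\psi(\bar y)$ is a negative multiple of $\mathbf 1_i$.

*Ordered gains.* Choose $y=\bar y+O(\delta)$ with $\psi(y)=\delta$. Set $\eta_2^i=\kappa_i(y)+1$, and set the other derivative coordinates to zero. Then $z_1^i=1$ and $z_0^i=-\partial_i\psi(\bar y)+O(\delta)$. Lemma 1 gives (11) for small $\delta$.

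*Nondegenerate constraint.* The short channels may now be arbitrarily fast, so we construct a state at which their higher derivatives stay bounded. Take $\bar y$ as in Definition 2 and put
$$E=\{j:\gamma_j\text{ is even and }\gamma_j<l\}\subseteq E_i .$$
Since $\psi\le0$ on the hyperplane $y_i=\bar y_i$, the matrix in Definition 2 is negative semidefinite. Being invertible, it is negative definite, and so is its principal submatrix indexed by $E$.

Consider the following $m(l+1)$ equations for an $l$-jet. At order zero, impose
$$\psi(y)=\delta,\qquad z_0^j=0\ \ (j\in E),\qquad y_j=\bar y_j\ \ (j\notin E,\ j\ne i).$$
At each order $q=1,\dots,l$, impose
$$D^qz_0^j=0\ \ (j\in E),\qquad D^{q-1}z_1^j=0\ \ (j\notin E),$$
except that $z_1^i=0$ is replaced by $z_1^i=1$.

The Jacobian of this system is block triangular by order. At $y=\bar y$, the rows of every diagonal block are nonzero multiples of $\nabla\partial_j\psi(\bar y)$ for $j\in E$ and of $\mathbf 1_j$ for $j\notin E$. These blocks are invertible. For $q\ge1$, the equations of order $q$ are affine in $y^{(q)}$. Thus, for $\delta=0$, the system has a solution $\xi^0$ based at $\bar y$, with invertible Jacobian.

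For $\gamma_j<l$ and $0\le q\le l-1-\gamma_j$, the system contains the equation $D^qz^j_{\gamma_j\bmod2}=0$. Replace it by $D^qz^j_{\gamma_j}=0$. The new system depends polynomially on $\delta$ and on the time constants $\varepsilon_k^j$ with $k<l$. It equals the old system when these time constants vanish. The implicit function theorem therefore gives a solution $\xi=\xi^0+O(\delta)$ for small $\delta$.

Read the state coordinates of order at most $l$ from $\xi$, and set the remaining ones to zero. The replaced equations are equivalent to the equations (5) of order at most $l-1$. Hence the closed-loop jet of this state agrees with $\xi$ through order $l-1$. It also agrees in the entry $y_i^{(l)}$, which is a state coordinate. These entries determine $z_l^i$, so
$$z_l^i=z^i_{l\bmod2}(\xi^0)+O(\delta).$$
The leading term is $1$ or $-\partial_i\psi(\bar y)\neq0$, which proves (11). The bound on $\mu_l^i$ follows from (6). ∎

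**Remark 1.** Large gains alone do not suffice. Suppose that all gains equal $\mu$ and that some $\gamma_i\ge3$. Then $\varepsilon_2^i=\mu$ and $z_2^i=-\partial_i\psi+\mu^{-1}Sz_1^i$, where $Sz_1^i$ does not depend on the gains. As $\mu\to\infty$,
$$\Psi\le\psi-\tfrac\mu2(z_2^i)^2\to-\infty$$
at every state with $\partial_i\psi\ne0$. The growth of $\mathcal C_\Psi$ observed in [6] at relative degree two thus does not extend to higher degrees.

### B. Motion of the Outputs

By (7), small time constants tie each $z_l^i$, in time average, to $z_0^i$ or to $z_1^i$. The terminal condition $z^i_{\gamma_i}=0$ then suppresses the tracking error $z_1^i$ if $\gamma_i$ is odd, and the gradient $z_0^i$ if $\gamma_i$ is even. The next theorem makes this precise. It needs neither ordering nor nondegeneracy.

**Theorem 2.** (Parity Law) Under Assumption 1, let $\bar\varepsilon\le1$, $x_0\in\mathcal C_\Psi$ and $0\le t\le T$.

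(a) If $\gamma_i$ is odd, then
$$\Big|y_i(t)-y_i(0)-\int_0^t\kappa_i(y(s))\,ds\Big|\le C\sqrt{\bar\varepsilon}.$$
If all relative degrees are odd, let $\dot Y=\kappa(Y)$ with $Y(0)=y(0)$. Then $|y(t)-Y(t)|\le C\sqrt{\bar\varepsilon}$ as long as $Y$ remains in $\Omega$.

(b) If $\gamma_i$ is even, then
$$\Big|\int_0^t\partial_i\psi(y(s))\,ds\Big|\le C\sqrt{\bar\varepsilon}.$$
If moreover $y(0)\notin\overline{\mathcal Y^r}$ and $\partial_i\psi(y(0))\neq0$, then $\max_{[0,T]}|\dot y|\ge c/\sqrt{\bar\varepsilon}$, where $c$ depends on $y(0)$.

(c) Suppose that some relative degree is even. For each even channel put $M_i=\sum_{l\text{ odd}}\varepsilon_l^i$, and let $M$ be the least of these numbers. Let $Y$ start from rest at $y(0)$ and solve
$$M_i\ddot Y_i=\partial_i\psi(Y)\quad(\gamma_i\text{ even}),\qquad \dot Y_i=0\quad(\gamma_i\text{ odd}). \tag{12}$$
For each $\Theta>0$ and all $t\le\min\{T,\Theta\sqrt M\}$,
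$$|y(t)-Y(t)|\le C\big(\sqrt{\bar\varepsilon}+\sqrt{W(x_0)}\big).$$

*Proof.* Fix $i$ and omit it as a superscript. For odd $l\le\gamma_i$, put
$$\theta_l=\sum_{k\text{ even},\ 0<k<l}\varepsilon_kz_k .$$
Summing (7), and using the Cauchy–Schwarz inequality with the bound on $W$, gives
$$S\theta_l=z_l-z_1,\qquad \theta_l=O(\sqrt{\bar\varepsilon}). \tag{13}$$

(a) For $l=\gamma_i$, (13) reads $\dot y_i-\kappa_i=-\dot\theta_{\gamma_i}+\frac\lambda2\theta_{\gamma_i}$. Integrating and using $T\le C$ proves the first claim. The second follows from Grönwall's inequality, since $\kappa$ is Lipschitz on a ball containing $\Omega$.

(b) Put $p=\sum_{l\text{ odd}}\varepsilon_lz_l$. In the same way,
$$Sp=z_{\gamma_i}-z_0=\partial_i\psi(y),\qquad |p|\le\sqrt{2M_iW}. \tag{14}$$
Integration proves the first claim, since $M_i\le\gamma_i\bar\varepsilon$.

For the second, take a closed ball of radius $\rho$ about $y(0)$ that misses $\overline{\mathcal Y^r}$ and on which $|\partial_i\psi|\ge a>0$. The output reaches the boundary of this ball at a first time $t_1<T$. The first claim gives $at_1\le C\sqrt{\bar\varepsilon}$. The speed is at least $\rho/t_1$ at some time in $[0,t_1]$.

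(c) For an even channel, put $\bar\theta=M_i^{-1}\sum_{l\text{ odd}}\varepsilon_l\theta_l$. This is a convex combination of the $\theta_l$, so $\bar\theta=O(\sqrt{\bar\varepsilon})$. By (13),
$$\dot y_i=\kappa_i+\frac p{M_i}-S\bar\theta .$$
By (14),
$$p(t)=\int_0^t\partial_i\psi(y(s))\,ds+O\big(\sqrt{M_iW(x_0)}+t\sqrt{M_i}\big).$$
Since $t\le\Theta\sqrt M$ and $M\le M_i\le\gamma_i\bar\varepsilon$, integration gives
$$y_i(t)=y_i(0)+\int_0^t\frac{t-s}{M_i}\,\partial_i\psi(y(s))\,ds+O\big(\sqrt{\bar\varepsilon}+\sqrt{W(x_0)}\big).$$
For an odd channel, (a) gives $y_i(t)=y_i(0)+O(\sqrt{\bar\varepsilon})$.

The solution of (12) satisfies the same equations without error terms. It stays in $\Omega$, because $\psi(Y)-\frac12\sum_{\gamma_i\text{ even}} M_i\dot Y_i^2$ is conserved. Subtracting gives
$$|y(t)-Y(t)|\le C\big(\sqrt{\bar\varepsilon}+\sqrt{W(x_0)}\big)+\frac C{\sqrt M}\int_0^t|y-Y|\,ds .$$
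Grönwall's inequality on an interval of length at most $\Theta\sqrt M$ completes the proof. ∎

**Remark 2.** Under the hypotheses of Theorem 1(b), and for small $\delta$, Theorem 2 holds with $\delta$ in place of $\bar\varepsilon$. An even channel then forces output speeds of order at least $\delta^{-1/2}$, however the gains certifying the margin $\delta$ were selected. This applies even to initial states far from the boundary at which all tracking errors are zero. For ordered gains and $x_0\in K_{0,R}$, (10) makes the error in (c) of order $\sqrt{\bar\varepsilon}$. The limiting motion (12) involves neither $\kappa$ nor $\lambda$.

### C. Control Effort

Now let all time constants equal $\varepsilon$, that is,
$$\mu_l^i=\varepsilon^{1-2l}. \tag{15}$$
These gains are ordered. For $\varepsilon=c\delta$, they certify $K_{\delta,R}$ and match the lower bound in Theorem 1(b) up to constant factors.

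It remains to bound the input along the whole trajectory. The ladder is undamped, and the certificate gives only $z=O(\varepsilon^{-1/2})$. We improve on this by an energy estimate for time derivatives, in the spirit of Kreiss [17].

**Theorem 3.** Under Assumption 1, use the gains (15) with $\varepsilon\le1$, and let $x_0\in\mathcal C_\Psi\cap K_{0,R}$. On $[0,T]$,
$$|y^{(q)}|\le C\varepsilon^{1-q}\quad(q\ge2),\qquad |\dot y_i|\le\begin{cases}C,&\gamma_i\text{ odd},\\ C\varepsilon^{-1/2},&\gamma_i\text{ even}.\end{cases}$$
In particular, $|v_i|\le C\varepsilon^{1-\gamma_i}$ for every $i$. Moreover, both errors in Theorem 2(a) are $O(\varepsilon)$.

*Proof.* Stack the $z_l^i$ with $1\le l<\gamma_i$ into a vector $z$. Then (7) becomes
$$\varepsilon Sz=Jz+b(y).$$
The matrix $J$ is block diagonal. Its $i$th block has size $\gamma_i-1$, with $1$ on the superdiagonal, $-1$ on the subdiagonal and zeros elsewhere. The $i$th block of $b$ is $(\partial_i\psi,0,\dots,0)^\top$. Channels with $\gamma_i=1$ have no block and satisfy $z_1^i=0$. For $\zeta_q=(\varepsilon S)^qz$ we obtain
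$$\zeta_{q+1}=J\zeta_q+(\varepsilon S)^qb. \tag{16}$$

Proposition 1 gives $|z|+|\dot y|\le C\varepsilon^{-1/2}$. Hence $b$ and $\varepsilon Sb$ are $O(1)$, and
$$\zeta_1=Jz+O(1),\qquad \zeta_2=J^2z+O(1).$$
A skew-symmetric matrix is injective on its range, so $|Jz|\le C|J^2z|$. Therefore $|\zeta_1|\le C(1+|\zeta_2|)$.

Differentiating $\dot y_i=\kappa_i+z_1^i$ gives $\varepsilon|\ddot y|\le C(1+|\zeta_1|)$. It follows that
$$\varepsilon|S^2b|\le C\varepsilon\,(1+|\dot y|^2+|\ddot y|)\le C(1+|\zeta_2|).$$
Equation (16) with $q=2$ reads
$$\dot\zeta_2=\tfrac\lambda2\zeta_2+\varepsilon^{-1}J\zeta_2+\varepsilon S^2b .$$
Since $\zeta_2^\top J\zeta_2=0$, we obtain $\frac d{dt}|\zeta_2|^2\le C(1+|\zeta_2|^2)$. By (10), $\zeta_2(0)=O(1)$. As $T\le C$, Grönwall's inequality shows that $\zeta_2$, $\zeta_1$ and $Jz$ are $O(1)$ on $[0,T]$.

Suppose next that $\zeta_k$ and $(\varepsilon D)^ky$ are $O(1)$ for $1\le k\le q$, which we have shown for $q=1$. By the chain rule, $(\varepsilon S)^qb$ and $(\varepsilon D)^q\kappa$ are $O(1)$. Then $\zeta_{q+1}=O(1)$ by (16), and
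$$\varepsilon^qy_i^{(q+1)}=(\varepsilon D)^q\kappa_i+\big(\varepsilon S+\tfrac{\varepsilon\lambda}2\big)^qz_1^i=O(1),$$
where we also used $\varepsilon^qz=O(1)$. Induction proves the bounds on all derivatives of order at least two.

Finally, if $\gamma_i$ is odd, the $i$th block of $J$ has even size and determinant $1$. The bound on $Jz$ then gives $z_l^i=O(1)$ for all $l$. Thus $\dot y_i=O(1)$, and $\theta_{\gamma_i}=O(\varepsilon)$ in (13). The proof of Theorem 2(a) now gives errors of order $\varepsilon$. ∎

An elementary braking estimate shows that no other controller has a smaller order of input.

**Proposition 2.** Let $\gamma_i\ge2$ and $R>0$. For all small $\delta>0$, there is a state in $K_{\delta,R}$ from which every locally bounded input that achieves the reach-avoid objective satisfies $\operatorname{ess\,sup}_{[0,T]}|v_i|\ge c\,\delta^{1-\gamma_i}$.

*Proof.* Let $\bar y$ maximize $y_i$ over $\overline\Omega$. Choose $y(0)=\bar y-d\,\mathbf 1_i$ with $\psi(y(0))=\delta$ and $0<d\le C\delta$. Set $\dot y_i(0)=R$, and set the other derivative coordinates to zero. For small $\delta$, the target lies in $\{y_i<\bar y_i-2d\}$.

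Put $t_*=2d/R$, and suppose that $|v_i|\le\frac12\gamma_i!\,R\,t_*^{1-\gamma_i}$ until arrival. Taylor's formula gives $y_i(t)\ge\bar y_i-d+Rt/2$ for $t\le\min\{T,t_*\}$. Hence $T>t_*$ and $y_i(t_*)\ge\bar y_i$, so the output leaves $\Omega$ before arrival. The assumed bound must therefore be exceeded, and it is at least $c\,\delta^{1-\gamma_i}$. ∎

The large input is thus unavoidable. The large speed of the even channels can be removed by changing their parity through dynamic extension [16].

**Corollary 1.** Fix $R>0$ and $0<\delta\le1$. In each channel of even relative degree, add an integrator $\dot v_i=\tilde v_i$ with $v_i(0)=0$. Apply (3) and (15) to the extended system with $\varepsilon=c\delta$, where $c$ is a sufficiently small constant. Then every state in $K_{\delta,R}$ achieves the reach-avoid objective, and until arrival
$$|v_i|\le C\delta^{1-\gamma_i},\qquad |\dot y|\le C,\qquad |y-Y|\le C\delta .$$
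Here $\dot Y=\kappa(Y)$, $Y(0)=y(0)$, and the last bound holds as long as $Y$ remains in $\Omega$.

*Proof.* The extended system satisfies Assumption 1, and all its relative degrees are odd. Apply Theorem 1(a) and Theorem 3 to it, noting that the original input is still $v_i=y_i^{(\gamma_i)}$. ∎

## IV. Examples

In this section, we illustrate the results on a problem whose limits can be computed by hand. Let
$$\psi=\tfrac12(1-|y|^2),\qquad \mathcal Y^r=\{|y|<\tfrac12\},\qquad \kappa=(-y_1-y_2,\ y_1-y_2),\qquad \lambda=\tfrac12,$$
with $y\in\mathbb R^2$. On $\overline\Omega\setminus\mathcal Y^r$ we have $\nabla\psi\cdot\kappa=|y|^2\ge\frac14>\frac3{16}\ge\lambda\psi$, so (2) holds.

**Example 1.** Take the relative degree $\{\gamma,\gamma\}$ with $\gamma\ge2$ and the gains (15). Fix any initial state with $\rho=|y(0)|\in(\frac12,1)$, and let $\varepsilon\to0$. By Theorem 1(a), this state is eventually certified.

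For $\gamma=3,5,7,\dots$, the output converges to the logarithmic spiral generated by $\kappa$, whose radius is $\rho e^{-t}$. The spiral crosses the target boundary transversally, so
$$T\to\ln(2\rho).$$

For $\gamma=2,4,6,\dots$, we have $M=\gamma\varepsilon/2$, and (12) gives $Y(t)=y(0)\cos(t/\sqrt M)$. By Theorem 2(c) with $\Theta=\pi/2$, the path converges to a radial segment, and
$$T\sim\sqrt{\gamma\varepsilon/2}\,\arccos\frac1{2\rho}.$$
The rotation designed into $\kappa$ has disappeared.

If instead all gains equal $\mu\to\infty$ and $\gamma\ge3$, then by Remark 1 every state with $y\ne0$ eventually lies outside $\mathcal C_\Psi$.

**Example 2.** The ordering condition cannot be dropped from Theorem 1(a). Take the relative degree $\{2,4\}$, with time constant $\varepsilon^3$ in the first channel and time constants $\varepsilon,\varepsilon,\varepsilon$ in the second. At a fixed state, the first channel gives $\ddot y_1=-y_1/\varepsilon^3+O(1)$. In the second channel $z_1=\dot y_2-y_1+y_2$, so
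$$z_3=z_1+\varepsilon Sz_0+\varepsilon^2S^2z_1=\frac{y_1}\varepsilon+O(1).$$
Hence $\Psi\le\psi-\frac\varepsilon2(z_3)^2\to-\infty$ wherever $y_1\ne0$, although $\bar\varepsilon\to0$.

## V. Conclusion

In this paper, we showed that the backstepping reach-avoid certificate is governed by the time constants (6). Under Assumption 1, ordered gains exhaust the safe set exactly when these constants vanish. In that limit, the parity of each relative degree decides whether the output follows the single-integrator design. The schedule $\mu_l^i=\varepsilon^{1-2l}$ attains the optimal order of peak linearized input, and one extra integrator in each even channel removes the growth of the output speed.

The results concern the explicit feedback (3) with fixed $\kappa$ and $\lambda$, and do not cover other controllers compatible with the same certificate. An exact exhaustion criterion for unordered gains remains open, as do extensions to internal dynamics and singular decoupling matrices.
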